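# Optimal Gradient-Variation Regret for Smooth Online Convex Optimization with Block-Coordinate Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A block-coordinate method for online convex optimization observes only $k$ of the $n$ partial derivatives in each round. Its regret grows like $\sqrt T$ for arbitrary functions, but it can stay bounded for a smooth function that never changes. We determine the best possible regret between these extremes.

Suppose that the functions are convex, are fixed in advance, and have $L$-Lipschitz gradients. Let $V$ bound the sum of the squared changes of the gradient, let $D$ bound the norm of the comparator, and put $N=n/k$. For unconstrained problems and all sufficiently long horizons, we prove that the minimax expected regret is
$$\Theta\big(NLD^2+N^{5/4}L^{1/2}D^{3/2}V^{1/4}+D\sqrt{NV}\big).$$
It is attained by a method that knows $V$ and uses $O(k)$ amortized operations per round. The upper bound extends to box constraints when the partial derivatives are bounded.

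We also treat two-point bandit feedback on any convex body, with gradients bounded by $G$. There we obtain the regret $O(D\sqrt{nV}+n^2LD^2+n^3GD)$ without knowing $V$. The factor $\sqrt n$ in the first term is optimal and improves the previous factor $n^{3/2}$.

## 1 Introduction

When data arrive one by one and the number of variables is huge, even one full gradient per round may be too expensive. It is then natural to use one function and one block of coordinates at a time. We consider the resulting online problem
$$\min_{x\in K}\ \sum_{t=1}^T f^t(x), \tag{1}$$
where $K\subseteq\mathbb R^n$ is convex and each $f^t$ is smooth and convex. The decision $x^t$ is made before any information on $f^t$ is available.

The paper [1] proposed a randomized block-coordinate descent method for such problems and proved that its expected regret is $O(\sqrt T)$. Its aim was to unite Zinkevich's online gradient method [16] with Nesterov's random coordinate descent method [11]. However, when all the functions are equal, its bound gives the error $O(1/\sqrt T)$, whereas Nesterov's rate is $O(1/T)$. A theorem that contains both rates has to measure how much the functions change. The standard measure is the *gradient variation*
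$$V_T=\sum_{t=2}^T\ \sup_{x\in K}\|\nabla f^t(x)-\nabla f^{t-1}(x)\|^2. \tag{2}$$

With full gradients, the regret is of order $1+\sqrt{V_T}$ [7]. With one derivative per round, the correct dependence on $n$ has remained open. Chiang, Lee and Lu [6] estimate a partial derivative from two function values. Up to logarithmic factors, their leading term is $n^{3/2}\sqrt{V_T}$ for linear functions and $n^2\sqrt{V_T}$ for smooth convex functions. Yu, Yan and Zhao [15] recently improved the latter to $n^{3/2}\sqrt{V_T}$. On the other hand, the worst-case rate $\sqrt{nT}$ [8, 13] suggests only $\sqrt{nV_T}$. The gap arises because the last observation of a typical coordinate is $n$ rounds old.

We prove the following results for functions that are fixed in advance.

- **The minimax regret.** With $k$ partial derivatives per round, the rate in the abstract is optimal up to absolute constants for unconstrained problems and long horizons. This also holds on the cube $[-w,w]^n$ with partial derivatives bounded by $3Lw$ (Corollary 1). For $L=D=1$, the new middle term dominates when $1/N\ll V\ll N^3$.
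- **Two-point feedback.** On every convex body, smooth functions with bounded gradients admit the regret $O(D\sqrt{nV_T})$ plus a term that is polynomial in $n$ and independent of $T$ and $V_T$. The method need not know $V_T$ (Theorem 2), and the factor $\sqrt n$ is optimal (Theorem 4).
- **The role of separability.** On some non-separable convex bodies, every method that observes one partial derivative per round has regret $\Omega(Dn^{3/2}\sqrt V)$ for long horizons (Theorem 4). Thus the factor $n^{3/2}$ cannot be improved on general sets by coordinate directions alone.

Our method does not try to predict the gradient from old observations. If the gradient changes slowly, a long step along a coordinate that was just observed remains profitable for a while. We take such steps, collect the profit, and then undo them. This profit pays for the whole variance of a second sequence, which learns with much shorter steps.

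Several ingredients have precedents. Paying for variance with the progress of a coordinate step is the mechanism of accelerated coordinate descent in the batch setting [11, 4]. Two stepsizes of different orders appear in [9], and a bias toward the most recent action is used for path-length bounds in [5]. Sampling along eigenvectors of a Hessian comes from [2], and smoothed potentials are studied in [3].

Section 2 describes the model and two geometric facts. Section 3 presents the method and its regret analysis. Section 4 proves the lower bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $B(D)=\{x:\|x\|\le D\}$, and $\nabla_i f$ for the $i$th partial derivative. For a positive semidefinite matrix $H$, we put $\langle x,y\rangle_H=\langle x,Hy\rangle$ and $\|x\|_H^2=\langle x,x\rangle_H$. Throughout, $1\le k\le n$ and $N=n/k$. Constants hidden in the statements of our results are absolute.

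## 2 Preliminaries

### 2.1 Online Convex Optimization with Limited Feedback

**Assumption 1.** *The set $K$ is closed and convex and contains $0$. The functions $f^1,\dots,f^T$ are fixed before play starts. They are convex and differentiable, and their gradients are $L$-Lipschitz on $K$, where $L>0$.*

For $D>0$, the regret is
$$R(T)=\sum_{t=1}^T f^t(x^t)-\min_{x\in K\cap B(D)}\sum_{t=1}^T f^t(x).$$
We consider two kinds of feedback.

- With *block feedback*, the learner plays $x^t\in K$ and observes $k$ components of $\nabla f^t(x^t)$ of its choice.
- With *two-point feedback*, it plays two points of $K$ and observes the values of $f^t$ there. Their average replaces $f^t(x^t)$ in $R(T)$.

We treat three types of feasible sets, each with a constant $M_0$.

**(a)** $K=\mathbb R^n$. Put $M_0=0$.

**(b)** $K=\prod_i[-w_i,w_i]$ with $w_i>0$, $D^2=\sum_iw_i^2$, and $|\nabla_if^t|\le G$ on $K$. Put $M_0=G\sum_iw_i$.

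**(c)** $K\subseteq B(D)$ and $\|\nabla f^t\|\le G$ on $K$. Put $M_0=nGD$.

In each case, let $M=LD^2+M_0$.

### 2.2 Two Facts from Convex Geometry

These facts are needed only for the lower bounds.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1)$ such that every $\mathbb R^n$ has a subspace $Y$ of dimension at least $n/2$ with the following property. If $\Pi$ is the orthogonal projection onto $Y$, then every principal submatrix of $I-\Pi$ of order at most $c_0n$ has all its eigenvalues at least $c_0$.*

*Proof.* Kashin's theorem [10, 12] gives an absolute constant $c\in(0,1]$ and a subspace $Y$ of dimension at least $n/2$ on which $\|x\|_1\ge c\sqrt n\|x\|$. Put $c_0=c^2/4$. For $x\in Y$ and $|S|\le c_0n$,
$$c\sqrt n\|x\|\le\sqrt{|S|}\,\|x\|+\sqrt n\,\|x_{S^c}\|.$$
Hence $\|x_S\|^2\le(1-c_0)\|x\|^2$, which means that $\Pi_{SS}\preceq(1-c_0)I$. □

**Lemma 2.** *Let $Y\subseteq\mathbb R^n$ be a subspace of dimension $d\ge n/2$, let $z$ be a standard Gaussian vector in $Y$, and put $w=D/\sqrt n$. Then*
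$$E\max_{x\in Y\cap[-w,w]^n}\langle z,x\rangle\ge D\sqrt n/6.$$

*Proof.* By Vaaler's theorem [14], the section has $d$-dimensional volume at least $(2w)^d$. By Urysohn's inequality [12], its mean width is at least that of a ball of the same volume. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so this ball has radius at least $D/\sqrt{\pi e}\ge D/3$. Finally, $E\|z\|\ge\sqrt{d/2}\ge\sqrt n/2$. □

## 3 Randomized Block-Coordinate Descent Method with Two Stepsizes

### 3.1 Algorithm

Let $m=\max\{\lceil N\rceil,8\}$. Partition $\{1,\dots,n\}$ into $m$ labelled blocks of size at most $k$, some of which may be empty. The parameters are a stepsize $\eta>0$ and an integer $\ell$ with $2\le\ell\le m/4$. We put
$$\kappa=32m^2/\ell .$$

The method uses a convex potential $\Phi:\mathbb R^n\to\mathbb R$, defined in the three cases as follows.

**(a)** $\Phi(\theta)=\frac\eta2\|\theta\|^2$.

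**(b)** $\Phi(\theta)=\sum_iw_i\sigma_i\log\cosh(\theta_i/\sigma_i)$, where $\sigma_i=w_i/\eta+2\kappa G$.

**(c)** $\Phi(\theta)=E\,\Psi(\theta+\sigma Z)$, where $\sigma=2\kappa G$, the vector $Z$ has density proportional to $e^{-\|z\|}$, and
$$\Psi(\theta)=\max_{x\in K}\Big\{\langle\theta,x\rangle-\frac{\|x\|^2}{2\eta}\Big\}.$$

The rounds are divided in advance into consecutive *epochs*, with lengths between $\ell$ and $2\ell$. We denote the functions of the current epoch by $f_1,\dots,f_q$.

**Algorithm 1** Block-coordinate descent with two stepsizes

Start from $\theta=0$. In each epoch, do the following.

1. Put $\hat x=\nabla\Phi(\theta)$ and $H=\nabla^2\Phi(\theta)$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $H$. In cases (a) and (b), take the coordinate vectors.
2. Draw blocks $I_1,\dots,I_q$ uniformly without replacement. Let $P_s$ be the orthogonal projection onto $\operatorname{span}\{u_i:i\in I_s\}$. Toss a fair coin.
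3. *Heads (learning epoch).* Play $\hat x$ in every round. At the end, set
$$v=\sum_{s=1}^qP_s\nabla f_s(\hat x),\qquad\theta\leftarrow\theta-mv.$$
4. *Tails (descent epoch).* Leave $\theta$ unchanged and play
$$x_1=\hat x,\qquad x_{s+1}=x_s-\kappa HP_s\nabla f_s(x_s)\quad(s<q).$$

In case (a), a descent epoch runs the method of [1] with blocks drawn without replacement, and then discards its final point. Its stepsize $\kappa\eta$ is $32m/\ell$ times the stepsize $m\eta$ of a learning epoch.

In cases (a) and (b), the method needs only block feedback. It touches only the sampled coordinates, so it uses $O(k)$ amortized operations per round after initialization. In case (c), it needs directional derivatives, and we make no claim about its computational cost.

### 3.2 Regret Analysis

Let $\mathcal G$ be $\mathbb R^n$ in case (a), $\{v:\|v\|_\infty\le G\}$ in case (b), and $B(2G)$ in case (c). We first collect the properties of the potential.

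**Lemma 3.** *The function $\Phi$ is twice continuously differentiable. Let $\hat x=\nabla\Phi(\theta)$ and $H=\nabla^2\Phi(\theta)$. Then $0\preceq H\preceq\eta I$, and for all $v\in\mathcal G$ and $x^*\in K\cap B(D)$,*
$$\hat x-\kappa Hv\in K, \tag{3}$$
$$\Phi(\theta-mv)\le\Phi(\theta)-m\langle v,\hat x\rangle+m^2\|v\|_H^2, \tag{4}$$
$$\Phi(0)-\Phi(\theta)+\langle\theta,x^*\rangle\le D^2/\eta+2\kappa M_0. \tag{5}$$

*Proof.* Case (a) is immediate. In the other cases, we show that the Hessian is at most $e^{m/\kappa}H\preceq2H$ on the segment from $\theta$ to $\theta-mv$. Then (4) follows from Taylor's formula.

In case (b), $\hat x_i=w_i\tanh(\theta_i/\sigma_i)$, and $H$ is diagonal with
$$H_{ii}=\frac{w_i}{\sigma_i}\Big(1-\tanh^2\frac{\theta_i}{\sigma_i}\Big)\le\min\Big\{\eta,\ \frac{2(w_i-|\hat x_i|)}{\sigma_i}\Big\}.$$
Since $\sigma_i\ge2\kappa G$, this gives (3). The function $\log H_{ii}$ is $(2/\sigma_i)$-Lipschitz in $\theta_i$, which gives the Hessian comparison. Since $\log\cosh z\ge|z|-1$, the left side of (5) is at most $\sum_iw_i\sigma_i=D^2/\eta+2\kappa M_0$.

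In case (c), $\nabla\Psi(\theta)$ is the projection of $\eta\theta$ onto $K$. Hence $0\preceq\nabla^2\Psi\preceq\eta I$ almost everywhere. If $\varrho$ denotes the density of $\sigma Z$, then
$$\nabla^2\Phi(\theta)=\int\nabla^2\Psi(y)\,\varrho(y-\theta)\,dy.$$
This matrix is continuous in $\theta$ and lies between $0$ and $\eta I$. The Hessian comparison holds because $\log\varrho$ is $(1/\sigma)$-Lipschitz. Differentiating the density in the corresponding formula for $\nabla\Phi$, we obtain
$$\hat x-\kappa Hv=E\Big[\Big(1-\frac{\kappa\langle v,Z\rangle}{\sigma\|Z\|}\Big)\nabla\Psi(\theta+\sigma Z)\Big].$$
The weight is nonnegative and has mean one, so (3) holds. Finally, $\Phi(0)\le\sigma DE\|Z\|=\sigma nD$, and Jensen's inequality gives $\Phi(\theta)\ge\Psi(\theta)\ge\langle\theta,x^*\rangle-D^2/(2\eta)$. This proves (5). □

We now fix an epoch and take expectations conditionally on its start. We call the epoch *valid* if the vector $v$ of Step 3 and the sums $\sum_{r<s}P_r\nabla f_r(x_r)$, $s\le q$, of Step 4 always belong to $\mathcal G$. By (3), all points played in a valid epoch lie in $K$. Every epoch is valid in case (a). The same is true in case (b), by induction on $s$, because the blocks are disjoint. Put
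$$g_s=\nabla f_s(\hat x),\qquad S=\sum_{s=1}^q\|g_s\|_H^2,\qquad W=\sum_{s=1}^{q-1}\|g_{s+1}-g_s\|^2.$$

The next lemma is the key estimate. It shows that a descent epoch earns a profit of order $mS$ unless the gradients vary.

**Lemma 4.** *Suppose that the epoch is valid and that $\kappa\eta L\le1/32$. Then the points of Step 4 satisfy*
$$E\sum_{s=1}^q\{f_s(x_s)-f_s(\hat x)\}\le-4mS+22\eta m\ell^2W.$$

*Proof.* Put $\rho=\kappa\eta L$, $d_s=x_s-\hat x$ and $e_s=\nabla f_s(x_s)-g_s$. Then $\|e_s\|\le L\|d_s\|$, and
$$d_s=-\kappa\sum_{r<s}P_rH(g_r+e_r), \tag{6}$$
since $H$ commutes with each $P_r$. The vectors $g_s$ are fixed at the start of the epoch, and $e_s$ is determined by $I_1,\dots,I_{s-1}$. Since $q\le m/2$,
$$E[P_s]=\frac1mI,\qquad E[P_s\mid I_1,\dots,I_{s-1}]\preceq\frac2mI. \tag{7}$$

The terms of (6) are mutually orthogonal. Hence $E\|d_s\|^2\le\Delta:=E\|d_q\|^2$ for every $s$. By (7),
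$$\Delta\le2\kappa^2\sum_{r<q}\Big(\frac{\eta\|g_r\|_H^2}m+\frac{2\eta^2L^2\Delta}m\Big)\le\frac{2\kappa^2\eta S}m+2\rho^2\Delta .$$
It follows that
$$\Delta\le4\kappa^2\eta S/m. \tag{8}$$

Smoothness gives $f_s(x_s)-f_s(\hat x)\le\langle g_s,d_s\rangle+\frac L2\|d_s\|^2$. By (6) and (7), the expectation in the lemma is therefore at most
$$-\frac\kappa m\sum_{r<s}\langle g_r,g_s\rangle_H-\kappa\sum_{r<s}E\langle P_rHg_s,P_re_r\rangle+\frac{qL\Delta}2. \tag{9}$$

By (8), the third term of (9) is at most $2\rho\kappa qS/m$. For the second term, the Cauchy–Schwarz inequality and (7) give
$$|E\langle P_rHg_s,P_re_r\rangle|\le\frac{L\sqrt{2\eta\Delta}}m\,\|g_s\|_H .$$
Since $\sum_s\|g_s\|_H\le\sqrt{qS}$, the second term is at most
$$\frac{\kappa qL\sqrt{2\eta\Delta qS}}m\le\frac{2\rho\kappa qS}m\sqrt{\frac{2q}m}\le\frac{2\rho\kappa qS}m .$$
For the first term, we use $\|g_s-g_r\|_H^2\le\eta(s-r)W$ and $\sum_{r<s}(s-r)\le q^3/6$. These give
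$$\sum_{r<s}\langle g_r,g_s\rangle_H=\frac{q-1}2S-\frac12\sum_{r<s}\|g_s-g_r\|_H^2\ge\frac{qS}4-\frac{\eta q^3W}{12}.$$

As $\rho\le1/32$, the quantity (9) is at most $-\kappa qS/(8m)+\kappa\eta q^3W/(12m)$. The claim follows from $\kappa=32m^2/\ell$ and $\ell\le q\le2\ell$. □

This profit cancels the variance of a learning epoch. Fix $x^*\in K\cap B(D)$, and put $\Xi(\theta)=\Phi(\theta)-\langle\theta,x^*\rangle$.

**Proposition 1.** *Under the assumptions of Lemma 4, let $\theta^+$ be the state after the epoch. The expected regret of the epoch against $x^*$ is at most*
$$2E[\Xi(\theta)-\Xi(\theta^+)]+11\eta m\ell^2W. \tag{10}$$
*This remains true if $q=2$ and a learning epoch uses $P_1$ in both rounds.*

*Proof.* In a learning epoch, $E[mv]=\sum_sg_s$, and orthogonality gives $E[m^2\|v\|_H^2]=mS$. In the variant, the mean is the same and the second moment is $m\|g_1+g_2\|_H^2\le2mS$. A learning epoch has probability $1/2$. Thus convexity and (4) yield
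$$\sum_s\{f_s(\hat x)-f_s(x^*)\}\le\sum_s\langle g_s,\hat x-x^*\rangle\le2E[\Xi(\theta)-\Xi(\theta^+)]+2mS.$$
The expected regret equals the left side plus one half of the expectation in Lemma 4. The terms in $S$ cancel. □

**Theorem 1.** *Suppose that Assumption 1 holds in case (a) or (b), that $T\ge2N$, and that $V_T\le V$. With*
$$\eta=\min\Big\{\frac1{32\kappa L},\ \frac D{\ell\sqrt{mV}}\Big\},$$
*Algorithm 1 satisfies*
$$E[R(T)]\le\frac{2048\,m^2M}\ell+13\,\ell D\sqrt{mV}. \tag{11}$$
*If $\ell$ minimizes the right side, then*
$$E[R(T)]=O\big(NM+N^{5/4}(MD)^{1/2}V^{1/4}+D\sqrt{NV}\big). \tag{12}$$

*Proof.* Since $\ell\le m/4\le2N\le T$, the division into epochs exists. The values $W$ of all epochs sum to at most $V$. Summing (10) and applying (5), we obtain
$$E[R(T)]\le2D^2/\eta+4\kappa M_0+11\eta m\ell^2V,$$
which gives (11). For $\alpha,\beta\ge0$, the minimum of $\alpha/\ell+\beta\ell$ over the integers $2\le\ell\le m/4$ is $O(\alpha/m+\sqrt{\alpha\beta}+\beta)$. Together with $m\le8N$, this gives (12). □

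Theorem 1 contains both classical rates. If all the functions are equal and $K=\mathbb R^n$, the average of the iterates has expected error $O(NLD^2/T)$. This is the order of Nesterov's bound when all block constants equal $L$. If the functions are arbitrary with $\|\nabla f^t\|\le G$, then $V_T\le4G^2T$. The leading term is then $O(GD\sqrt{NT})$, which is Zinkevich's rate for $k=n$.

### 3.3 Two-Point Feedback with Unknown Variation

**Theorem 2.** *Suppose that Assumption 1 holds in case (c), and that $K\supseteq B(r)$ for some $r>0$. There is a method with two-point feedback that knows $K,r,D,G,L,T$, but not $V_T$, and satisfies*
$$E[R(T)]=O\big(D\sqrt{nV_T}+n^2LD^2+n^3GD\big).$$

*Proof.* Take $k=1$, $\ell=2$ and a small $\delta\in(0,r)$. We run Algorithm 1 on $K'=(1-\delta/r)K$ with epochs of length two, in the variant of Proposition 1. If $T$ is odd, the last round costs at most $2GD$.

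When the algorithm plays $x$ and asks for the derivative along $u$, we play $x\pm\delta u\in K$ and return the central difference quotient. For an empty block, we play $x$ twice.

Only quotients at $\hat x$ are ever used. Let $\hat g_s$ be the vector whose components in the basis $u_1,\dots,u_n$ are the quotients of $f_s$ at $\hat x$. It is determined at the start of the epoch, and
$$\|\hat g_s-g_s\|\le\zeta:=\sqrt nL\delta.$$
The epoch is thus an exact run on the functions $f_s(x)+\langle\hat g_s-g_s,x\rangle$, which are convex and have $L$-Lipschitz gradients. It is valid, because every quotient has absolute value at most $G$. Proposition 1 applies to these functions with $W=\|\hat g_2-\hat g_1\|^2$. Summing over all epochs,
$$\sum W\le2V_T+4T\zeta^2. \tag{13}$$

Put $\hat W=m\|P_1(\hat g_2-\hat g_1)\|^2$ in a learning epoch and $\hat W=0$ otherwise. This number is observed. It is at most $4mG^2$, and its conditional mean is $W/2$.

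We use it to restart the method. Define $U_0$ by $D\sqrt{mU_0}=32\kappa M$, and put $U_i=4^iU_0$. Stage $i=0,1,\dots$ starts from $\theta=0$ and uses $\eta_i=D/\sqrt{mU_i}$. It ends after the epoch in which its own sum of $\hat W$ first exceeds $U_i$. These choices ensure that
$$\kappa\eta_iL\le1/32,\qquad4mG^2\le U_i,\qquad D^2/\eta_i+2\kappa M_0\le2D\sqrt{mU_i}.$$

Condition on the start of stage $i$. Its sum of $\hat W$ is at most $2U_i$. Whether an epoch belongs to the stage is known when that epoch begins, so the expected sum of $W$ over the stage is at most $4U_i$. By (10) and (5), the expected regret of the stage, for the modified functions and a fixed $x^*\in K'$, is at most
$$4D\sqrt{mU_i}+44\eta_im\cdot4U_i=180D\sqrt{mU_i}.$$

Let $\iota$ be the last stage. Then $\sum_{i\le\iota}\sqrt{U_i}\le2\sqrt{U_\iota}$ and $U_\iota\le U_0+4\sum\hat W$. By Jensen's inequality and (13), the total over all stages is at most
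$$360D\sqrt{m(U_0+4V_T+8T\zeta^2)}.$$
Returning to the original functions, to the two points actually played, and to a comparator in $K$ adds at most $T(2D\zeta+G\delta+GD\delta/r)$. Choose $\delta$ so that this amount is at most $GD$ and $8T\zeta^2\le U_0$. Since $D\sqrt{mU_0}=512m^2(LD^2+nGD)$, the theorem follows. □

## 4 Lower Bounds

We hide a weak signal behind noise that changes on the time scale $\ell$. The signal lies in the subspace $Y$ of Lemma 1, and the noise is orthogonal to it. A few coordinates do not suffice to separate the two, and a fixed penalty limits the profit that can be made from the noise.

### 4.1 A Random Sequence of Functions

Fix $V>0$ and put $w=D/\sqrt n$. We use one of two settings.

- $\ell=1$, $Y=\mathbb R^n$ and $\Sigma=I$.
- $\ell$ is an integer with $2\le\ell\le c_0N/2$, the subspace $Y$ is given by Lemma 1, and $\Sigma=I-\Pi$.

In both settings, $\Pi$ is the projection onto $Y$ and $d=\dim Y$. Let $C$ be a compact convex set with
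$$Y\cap[-w,w]^n\subseteq C\subseteq Y\cap B(D).$$
Put $h(x)=\frac L2\operatorname{dist}(x,C)^2$. This function is convex and has an $L$-Lipschitz gradient.

Divide the rounds into $J=\lfloor T/(2\ell)\rfloor$ periods of length $2\ell$. Put
$$a^2=\frac{V\ell}{4Jn},\qquad\varepsilon^2=\frac{c_1a^2n}{\ell kJ},\qquad c_1=\frac{c_0}{576}.$$
Draw independent vectors $b\sim\mathcal N(0,\varepsilon^2\Pi)$ and $\xi_1,\dots,\xi_J\sim\mathcal N(0,a^2\Sigma)$. If $t$ is the $s$th round of period $j$, let
$$f^t(x)=h(x)+\langle g^t,x\rangle,\qquad g^t=\varphi_t(b+\xi_j),\qquad\varphi_t=\frac{\min\{s,2\ell-s\}}\ell. \tag{14}$$
In any remaining rounds, let $\varphi_t=0$ and $g^t=0$. Then
$$\sum_t\varphi_t=J\ell,\qquad V_T\le\frac2\ell\sum_j\|b+\xi_j\|^2.$$

Fix any $\tau>0$, and let $\mathcal A$ be the event that $V_T\le V$ and $\max_t\|g^t\|\le\tau$. We let $T\to\infty$ with $n,k,\ell,L,D,V,\tau$ fixed. We have $E\sum_j\|\xi_j\|^2\le V\ell/4$, while $a^2$ is of order $1/J$ and $\varepsilon^2$ is of order $1/J^2$. Chi-square tail bounds therefore show that $P(\mathcal A^c)$ is exponentially small in $J$.

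**Proposition 2.** *Consider a randomized learner that plays $x^t\in\mathbb R^n$ and then observes $k$ adaptively chosen components of $g^t$. If $\ell=1$, it may instead observe any $k$ linear functionals of $g^t$. With $c_2=\sqrt{c_1}/24$,*
$$E\Big[\mathbf 1_{\mathcal A}\Big(\sum_tf^t(x^t)-\min_{x\in C}\sum_tf^t(x)\Big)\Big]\ge c_2\ell D\sqrt{NV}-\mathbf 1_{\{\ell\ge2\}}\frac{\ell^3V}{2NL}-o(1), \tag{15}$$
*where $o(1)\to0$ as $T\to\infty$, uniformly over learners.*

*Proof.* By conditioning on its random seed, we may assume that the learner is deterministic. Fix a round $t$ in period $j$ with $\varphi_t>0$. Let $\mathcal F$ be the history before this round, and put $\bar b=E[b\mid\mathcal F]$ and $\bar\xi=E[\xi_j\mid\mathcal F]$.

Each observed functional is determined by the earlier observations. Given $\mathcal F$, the law of $(b,\xi_1,\dots,\xi_J)$ is therefore the Gaussian law conditioned on the observed linear equations, with their coefficients regarded as fixed.

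*Step 1: information on the signal.* Let $Q$ be the set of coordinates observed in some period at rounds where $\varphi>0$. Then $|Q|\le2\ell k$, and the noise in these observations has covariance $a^2\Sigma_{QQ}\succeq c_0a^2I$. The period thus adds to the precision matrix of $b$ on $Y$ a positive semidefinite matrix of trace at most $2\ell k/(c_0a^2)$.

For $\ell=1$ and general functionals, the added matrix is $a^{-2}$ times a projection of rank at most $k$, so the same bound holds. The posterior precision therefore has trace at most
$$\frac d{\varepsilon^2}+\frac{2\ell kJ}{c_0a^2}\le\frac d{\varepsilon^2}\Big(1+\frac1{144}\Big).$$
By the inequality between the arithmetic and harmonic means, the posterior covariance has trace at least $d\varepsilon^2/(1+1/144)$. Subtracting this from $E\|b\|^2=d\varepsilon^2$, we obtain
$$E\|\bar b\|^2\le n\varepsilon^2/144. \tag{16}$$

*Step 2: information on the noise.* If $\ell=1$, then $t$ is the first round of its period, so $\bar\xi=0$.

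If $\ell\ge2$, condition also on $b$ and on all $\xi_i$ with $i\ne j$. By Jensen's inequality, this can only increase the second moment of the conditional mean. The history then reveals at most $2\ell k$ functionals of $\xi_j$. Each lowers the trace of its covariance by at most $a^2$. In both settings,
$$\Pi\bar\xi=0,\qquad E\|\bar\xi\|^2\le\nu a^2,\qquad\text{where }\nu=2\ell k\,\mathbf 1_{\{\ell\ge2\}}. \tag{17}$$

*Step 3: the loss of the learner.* For $p>0$ and $x,z\in\mathbb R^n$, comparison of $x$ with its projection onto $C$ gives
$$p\,h(x)+\langle z,x\rangle\ge-D\|\Pi z\|-\frac{\|z\|^2}{2pL}. \tag{18}$$
Take $p=P(\mathcal A\mid\mathcal F)$ and
$$z=E[\mathbf 1_{\mathcal A}g^t\mid\mathcal F]=\varphi_t\{p(\bar b+\bar\xi)+e\},$$
where $e$ is the conditional covariance of $\mathbf 1_{\mathcal A}$ and $b+\xi_j$. Histories with $p=0$ contribute nothing.

The posterior covariance of $b+\xi_j$ is at most $(a^2+\varepsilon^2)I$. Hence $\|e\|^2\le(a^2+\varepsilon^2)p(1-p)$. Since $E[1-p]=P(\mathcal A^c)$, both $E\|e\|$ and $E[\|e\|^2/p]$ are exponentially small in $J$. Using (16)–(18), and $h\ge0$ in the rounds with $\varphi_t=0$, we get
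$$E\Big[\mathbf 1_{\mathcal A}\sum_tf^t(x^t)\Big]\ge-J\ell\Big(\frac{D\varepsilon\sqrt n}{12}+\frac{n\varepsilon^2+\nu a^2}L\Big)-o(1). \tag{19}$$

*Step 4: the loss of the comparator.* Let $x^*$ minimize $\langle b,x\rangle$ over $C$. Then $h(x^*)=0$, and $x^*$ is independent of the noise. By Lemma 2,
$$E\Big[\mathbf 1_{\mathcal A}\sum_tf^t(x^*)\Big]\le-\frac{J\ell D\varepsilon\sqrt n}6+o(1). \tag{20}$$
Here the contribution of $\mathcal A^c$ is bounded by the Cauchy–Schwarz inequality.

Finally, the definitions of $a$ and $\varepsilon$ give
$$J\ell\varepsilon\sqrt n=\frac{\sqrt{c_1}}2\,\ell\sqrt{NV},\qquad J\ell\nu a^2=\mathbf 1_{\{\ell\ge2\}}\frac{\ell^3V}{2N},\qquad J\ell n\varepsilon^2\to0.$$
Subtracting (20) from (19) proves (15). □

Whenever the right side of (15) is positive, some fixed sequence in $\mathcal A$ forces at least that much expected regret.

### 4.2 Minimax Regret

**Theorem 3.** *Let $K=\mathbb R^n$ or $K=[-w,w]^n$, where $w=D/\sqrt n$, and let $V\ge0$. Suppose that $T$ is sufficiently large in terms of $n,k,L,D,V$. For every randomized learner with block feedback, there are functions satisfying Assumption 1 and $V_T\le V$ such that*
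$$E[R(T)]=\Omega\big(NLD^2+N^{5/4}L^{1/2}D^{3/2}V^{1/4}+D\sqrt{NV}\big).$$
*On the cube, these functions also satisfy $|\nabla_if^t|\le3Lw$.*

*Proof.* It suffices to obtain each of the three terms separately.

For the first term, let every function be $\frac L2\|x-u\|^2$, with a single $u$ uniform on $\{-w,w\}^n$. Then $V_T=0$. Before each of the first $\lceil N/2\rceil$ rounds, at least $n/2$ components of $u$ are unobserved. Each such round has expected loss at least $LD^2/4$. All losses are nonnegative and $u$ has loss zero, so the expected regret is at least $NLD^2/8$.

Now let $V>0$, and use (14) with $C=Y\cap[-w,w]^n$ and $\tau=Lw$. Since $h$ is known, observing $\nabla_if^t(x^t)$ is equivalent to observing $g_i^t$. On the cube we have $|\nabla_ih|\le2Lw$, so $|\nabla_if^t|\le3Lw$ on $\mathcal A$. Proposition 2 with $\ell=1$ gives the third term.

Denote the middle term by $\mu$, and put $\ell_*=(c_2LDN^{3/2}/\sqrt V)^{1/2}$. Then
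$$\mu=\frac{\ell_*D\sqrt{NV}}{\sqrt{c_2}}=\frac{\sqrt{c_2}\,N^2LD^2}{\ell_*}.$$
If $\ell_*<2$, then $\mu=O(D\sqrt{NV})$. If $\ell_*>c_0N/2$, then $\mu=O(NLD^2)$. In the remaining case, take $\ell=\lfloor\ell_*\rfloor$. The right side of (15) is then at least $\frac{c_2}2\ell D\sqrt{NV}-o(1)=\Omega(\mu)$. □

**Corollary 1.** *Let $K=\mathbb R^n$, or let $K=[-w,w]^n$ with $w=D/\sqrt n$ and the restriction $|\nabla_if^t|\le3Lw$. For all sufficiently large $T$, the minimax expected regret with block feedback, over functions satisfying Assumption 1 and $V_T\le V$, is*
$$\Theta\big(NLD^2+N^{5/4}L^{1/2}D^{3/2}V^{1/4}+D\sqrt{NV}\big).$$

*Proof.* In the two cases, $M=LD^2$ and $M=4LD^2$. Apply Theorems 1 and 3. □

The same construction shows that the leading term of Theorem 2 is optimal, and that coordinate directions cannot attain it on general sets.

**Theorem 4.** *Let $D,G,V>0$, and let $T$ be sufficiently large. The following lower bounds hold for every randomized learner, on some fixed sequence of linear functions with $\|\nabla f^t\|\le G$ and $V_T\le V$.*

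*(i) With two-point feedback on $K=B(D)\subset\mathbb R^n$, the expected regret is $\Omega(D\sqrt{nV})$.*

*(ii) There is a convex body $K\subseteq B(3D)\subset\mathbb R^{n+1}$, containing a ball of radius $D/4$ and independent of the learner, on which the expected regret with block feedback is $\Omega(DN^{3/2}\sqrt V)$.*

*Proof.* (i) Apply Proposition 2 with $\ell=1$, $k=\min\{2,n\}$, $C=K$ and $\tau=G$. The function $h$ vanishes on $K$. The two observed values are linear functionals of $g^t$, and their average is the loss at the midpoint of the two points.

(ii) Take $\ell=\max\{1,\lfloor c_0N/2\rfloor\}$, $C=Y\cap B(D)$ and $\tau=G/2$. Let
$$K=\{(x,y)\in\mathbb R^n\times\mathbb R:\operatorname{dist}(x,C)\le y\le D\}.$$
This set lies in $B(3D)$ and contains the ball of radius $D/4$ centered at $(0,3D/4)$. Use the functions $\langle g^t,x\rangle+Gy/2$.

On $\mathcal A$, the loss at $(x,y)\in K$ is at least the loss at $(x',0)$, where $x'$ is the projection of $x$ onto $C$. It therefore suffices to consider learners that play in $C$. For these learners, neither the losses nor the observations in Proposition 2 depend on $L$. We may thus choose $L$ so large that the second term of (15) is at most half of the first. Since $\ell=\Omega(N)$, the claim follows. □

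Part (i) is the gradient-variation form of the known $\sqrt{nT}$ lower bound [8].

## 5 Conclusion

We determined the minimax gradient-variation regret with block feedback for smooth unconstrained problems and long horizons. The rate joins Nesterov's regime to Zinkevich's through an intermediate regime of order $N^{5/4}V^{1/4}$. For two-point feedback on a convex body, the coefficient of $\sqrt{V_T}$ can be reduced to its optimal order $\sqrt n$, at the price of an additive term that does not depend on $T$.

Some questions remain open. Theorem 1 needs a bound on $V_T$, and it uses the Lipschitz constant of the full gradient rather than block-wise constants. We do not know the optimal additive term in Theorem 2, and we have not given an efficient implementation for general convex bodies. Finally, Lemma 4 relies on the functions not reacting to the blocks sampled within an epoch, so adaptive adversaries need a separate analysis.

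## References

[1] Manuscript on a randomized block-coordinate descent method for online convex optimization. This is the starting point of the present paper; the available copy shows no title or author.

[2] J. Abernethy, E. Hazan and A. Rakhlin, Competing in the Dark: An Efficient Algorithm for Bandit Linear Optimization, In *Proceedings of COLT*, 2008.

[3] J. Abernethy, C. Lee, A. Sinha and A. Tewari, Online Linear Optimization via Smoothing, In *Proceedings of COLT*, 2014.

[4] Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan, Even Faster Accelerated Coordinate Descent Using Non-Uniform Sampling, In *Proceedings of ICML*, 2016.

[5] S. Bubeck, Y. Li, H. Luo and C.-Y. Wei, Improved Path-Length Regret Bounds for Bandits, In *Proceedings of COLT*, 2019.

[6] C.-K. Chiang, C.-J. Lee and C.-J. Lu, Beating Bandits in Gradually Evolving Worlds, In *Proceedings of COLT*, 2013.

[7] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin and S. Zhu, Online Optimization with Gradual Variations, In *Proceedings of COLT*, 2012.

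[8] J. C. Duchi, M. I. Jordan, M. J. Wainwright and A. Wibisono, Optimal Rates for Zero-Order Convex Optimization: The Power of Two Function Evaluations, *IEEE Transactions on Information Theory*, Vol. 61, pp. 2788–2806, 2015.

[9] Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos, Explore Aggressively, Update Conservatively: Stochastic Extragradient Methods with Variable Stepsize Scaling, In *Proceedings of NeurIPS*, 2020.

[10] B. S. Kashin, Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions, *Mathematics of the USSR-Izvestiya*, Vol. 11, pp. 317–333, 1977.

[11] Y. Nesterov, Efficiency of Coordinate Descent Methods on Huge-Scale Optimization Problems, *SIAM Journal on Optimization*, Vol. 22, pp. 341–362, 2012.

[12] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[13] O. Shamir, An Optimal Algorithm for Bandit and Zero-Order Convex Optimization with Two-Point Feedback, *Journal of Machine Learning Research*, Vol. 18, 2017.

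[14] J. D. Vaaler, A Geometric Inequality with Applications to Linear Forms, *Pacific Journal of Mathematics*, Vol. 83, pp. 543–553, 1979.

[15] H. Yu, Y.-H. Yan and P. Zhao, Improved Dimension Dependence for Bandit Convex Optimization with Gradient Variations, arXiv:2602.04761, 2026.

[16] M. Zinkevich, Online Convex Programming and Generalized Infinitesimal Gradient Ascent, In *Proceedings of ICML*, pp. 928–936, 2003.
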